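# Minimax Rates for Network Mediation Analysis when Treatments Spill Over onto Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Xiao (2026) obtain root-$n$ inference for own natural effects in a single network when no mediator responds to the treatments or errors of other units. We replace this restriction by the approximate neighborhood interference that they allow for outcomes. We assume a binary mediator with overlap, bounded outcomes, no unmeasured confounding, a mechanism common to all units, and interference that decays as $e^{-\kappa r}$ in the distance $r$. If mediators respond to the treatments of others, the own natural indirect effect remains identified, but it cannot be estimated at any polynomial rate under Bernoulli(1/2) randomization on two standard network families. Its minimax error has exact order $\exp\{-\kappa(2\,k!\log_2 n)^{1/k}\}$ on the torus of dimension $k\ge2$, and $(\log n)^{-2\kappa/\log b}$ on $(b+1)$-regular graphs of logarithmic girth. On the torus, copying random treatment patterns across a vanishing fraction of the network restores the root-$n$ rate for the same estimand. We determine, up to a polylogarithmic factor, how many units must be withdrawn from independent randomization. If mediators share errors instead, no design attains a polynomial rate on bipartite networks of either family, with the side observed as a covariate.

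## 1 Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) measure how much of a treatment effect passes through a mediator. Randomizing the treatment is not enough to estimate them, because every common cause of the mediator and the outcome must also be adjusted for.

For total effects in a network experiment, the form of interference need not be known. An exposure mapping can define the estimand without being correct (Sävje, 2024), and inference is possible if influence fades quickly enough with distance, a condition called approximate neighborhood interference (Leung, 2022). Wu and Xiao (2026) carry this program over to mediation. They let an outcome depend on all treatments and mediators, and prove asymptotic normality of augmented inverse probability weighted (AIPW) estimators of own natural effects.

Their mediator equation is narrower than their outcome equation, since it excludes the treatments and errors of other units. They present this exclusion as needed only for identification. It is a substantive restriction: their application takes insurance knowledge as the mediator, in an experiment where knowledge passes from treated farmers to their friends (Cai et al., 2015). Kundu and Song (2024) allow such spillover, but they assume correct exposure mappings and estimate a linear model. We ask whether root-$n$ estimation survives when mediators have the same freedom as outcomes.

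We show that identification survives and root-$n$ estimation does not. The treatments of others now affect both the mediator and the outcome of a unit, so the randomization itself creates a confounder. Total effects average over this confounder, whereas indirect effects must condition on it. Conditioning is informative only at radii where two units see the same treatment pattern. Under independent assignment, patterns stop repeating once a neighborhood holds a constant multiple of $\log n$ units.

Our tools come from several sources. Perturbing two nuisance functions by common random signs goes back to Robins and Ritov (1997) and Robins et al. (2009), and second-order estimators to Robins et al. (2008). The closest results are those of Zeng et al. (2024) for independent observations with a discrete confounder. For certain functionals, their second-order estimators are consistent with $o(n^2)$ categories. In our problem the number of relevant categories is not given, the confounders of different units overlap, and the experimenter chooses their joint law. Gao et al. (2026) use random unit-specific outcomes to show that exposure mappings cannot be tested under any design. Our units share one mechanism, which is why design matters here. The minimax theories of Kandiros et al. (2026) and Karwa and Airoldi (2026) concern contrasts of assigned treatments, without mediators. Pooling units with isomorphic neighborhoods follows Auerbach and Tabord-Meehan (2021), and repeated labeled neighborhoods are central in Mossel and Ross (2019). We know of no published lower bound for the present problem.

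We make three contributions. First, we prove a lower bound for every network and every design, in terms of the number of units whose treatment pattern is repeated. Under Bernoulli randomization we match it up to a constant on lattices and tree-like networks. Second, we show that the Bernoulli design is very poor for an estimand that it itself defines. On the planar lattice its error is of order $\exp\{-2\kappa\sqrt{\log_2n}\}$, while a design that alters $o(n)$ assignments has error $O(n^{-1/2})$. The number of altered assignments is nearly the smallest possible. Third, we show that no design gives a polynomial rate when mediators share errors.

Section 2 sets out the model. Section 3 describes the estimators and the design, Section 4 states the rates, and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Setup

### 2.1 Notation and the Network Mediation Model

Let $\mathbf A$ be a fixed network on $n$ units, with path distance $\ell(i,j)$. Put $\mathcal N(i,r)=\{j:\ell(i,j)\le r\}$ and $v_r=\max_i|\mathcal N(i,r)|-1$. There are no covariates until Theorem 5. The errors $\varepsilon_i,\omega_i$ are $2n$ independent uniform variables on $[0,1]$. The treatment vector $\mathbf D\in\{0,1\}^n$ is independent of them and has a known law $\pi$, the *design*. The Bernoulli design $\pi_0$ uses independent fair coins.

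Potential outcomes and mediators satisfy
$$
Y_i(\mathbf d,\mathbf m)=f_n(i,\mathbf d,\mathbf m,\mathbf A,\boldsymbol\varepsilon)\in[0,1],\qquad
M_i(\mathbf d)=g_n(i,\mathbf d,\mathbf A,\omega_i)\in\{0,1\}. \tag{1}
$$
In Wu and Xiao (2026), $g_n$ has $d_i$ in place of $\mathbf d$. We observe $\mathbf D$, $M_i=M_i(\mathbf D)$ and $Y_i=Y_i(\mathbf D,\mathbf M)$. Write $\widetilde Y_i(\mathbf d,m)$ for the outcome under $\mathbf d$ when the own mediator is set to $m$ and the other mediators take their natural values $\mathbf M_{-i}(\mathbf d)$.

Mark each unit with its entries of $\mathbf d,\mathbf m,\boldsymbol\varepsilon,\boldsymbol\omega$. An *$r$-local rule* assigns a value to unit $i$ by applying one function, the same for all units, to the isomorphism class of the marked subgraph on $\mathcal N(i,r)$ rooted at $i$. Fix $\kappa>0$ and let $\gamma(r)=e^{-\kappa r}$.

**Assumption 1 (Approximate neighborhood interference).** For every integer $r\ge0$ there are $r$-local rules $M_i^r(\mathbf d)\in\{0,1\}$, $Y_i^r(\mathbf d,\mathbf m)\in[0,1]$ and $\widetilde Y_i^r(\mathbf d,m)\in[0,1]$ such that, for all $i$ and all values of the arguments,
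$$
\max\big\{\mathrm E|M_i-M_i^r|,\ \mathrm E|Y_i-Y_i^r|,\ \mathrm E|\widetilde Y_i-\widetilde Y_i^r|\big\}\le\gamma(r).
$$

This applies the same decay to mediators as to outcomes. It also builds in the permutation invariance that motivates graph neural networks in Leung and Loupos (2022) and Wu and Xiao (2026). Our lower bounds therefore make no use of unobserved differences between units.

**Assumption 2 (Overlap).** $1/8\le \mathrm P(M_i(\mathbf d)=1)\le7/8$ for all $i$ and $\mathbf d$.

Let $\mathcal P_n$ be the class of models (1) satisfying both assumptions. We compute rates on two families of networks. They are homogeneous counterparts of the random geometric and Erdős–Rényi graphs simulated by Wu and Xiao.

- A *lattice* is the nearest-neighbor torus of fixed dimension $k\ge2$ and side $n^{1/k}$.
- A *tree-like network* is $(b+1)$-regular with girth at least $c_0\log n$, for fixed $b\ge2$ and $c_0>0$.

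The positive constants $c,C$ depend only on $\kappa,k,b,c_0$. Statements about these families hold for all sufficiently large $n$.

### 2.2 Causal Estimands

Let $\mathbf D^\circ$ have law $\pi_0$, independently of the errors, and define
$$
Y_i^N(d,d^*)=\mathrm E\,\widetilde Y_i\big((d,\mathbf D^\circ_{-i}),\,M_i(d^*,\mathbf D^\circ_{-i})\big).
$$
The own natural indirect effect and the own total effect are
$$
\theta=ONIE=\frac1n\sum_i\big[Y_i^N(1,1)-Y_i^N(1,0)\big],\qquad
OTE=\frac1n\sum_i\big[Y_i^N(1,1)-Y_i^N(0,0)\big].
$$
The own natural direct effect is $ONDE=OTE-ONIE$. When mediators depend only on own treatments, these are the effects of Wu and Xiao with a constant exposure mapping, the choice made in their application. The estimands stay the same when the design changes. The minimax risk of a design is
$$
\mathcal R_n(\pi)=\inf_{\widehat\theta}\sup_{\mathcal P_n}\mathrm E|\widehat\theta-\theta|.
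$$

### 2.3 Identification of the Causal Estimands

Under $\pi_0$, define
$$
q_{i,d}=\mathrm P(M_i=1\mid D_i=d,\mathbf D_{-i}),\qquad
\eta_{i,m}=\mathrm E(Y_i\mid D_i=1,M_i=m,\mathbf D_{-i}).
$$

**Theorem 1.** Under (1) and Assumption 2, $\ \theta=n^{-1}\sum_i\mathrm E[(q_{i,1}-q_{i,0})(\eta_{i,1}-\eta_{i,0})]$.

This is Pearl's mediation formula with $\mathbf D_{-i}$ as the confounder. We record it to show that the difficulties below are not failures of identification.

## 3 Estimation

### 3.1 Estimators of the Nuisance Functions

On lattices, set
$$
R=\lceil2\kappa^{-1}\log n\rceil,\qquad L=\Big\lfloor \frac{n}{5(v_{2R}+1)}\Big\rfloor,\qquad \lambda_j=\tfrac12(j\,k!\log_2n)^{1/k}\quad(j=1,2).
$$
A neighborhood of radius $\lambda_j$ has about $j\log_2n$ units. On tree-like networks, set $R=\lfloor c_1\log n\rfloor$, with $c_1>0$ so small that $4R$ is less than the girth and $v_{2R}\le\sqrt n$. Set $L=\lfloor n^{c_2}\rfloor$ with $0<c_2<\min\{1/2,\kappa c_1\}$.

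Call units *separated* if their $R$-neighborhoods are disjoint. Greedy selection finds at least $|V|/(v_{2R}+1)$ separated units in any set $V$.

Fix a rooted isomorphism from each $\mathcal N(i,R)$ to one reference neighborhood. Through it, record the treatments of the units other than $i$ as a *pattern* $x_i\in\{0,1\}^{v_R}$. Write $x^r$ for the part of $x$ within distance $r$ of the root. Replace $Y_i$ by $\mathbf 1\{\zeta_i\le Y_i\}$, using independent auxiliary uniforms $\zeta_i$; this preserves conditional means. Define
$$
Z_i=2\big((1-D_i)M_i,\ D_iM_i,\ D_iM_iY_i,\ D_i(1-M_i)Y_i\big).
$$
To a vector $z\in\mathbb R^4$ associate
$$
q_0=z_1,\qquad q_1=z_2,\qquad \eta_1=z_3/z_2,\qquad \eta_0=z_4/(1-z_2). \tag{2}
$$
Fix a smooth, compactly supported function $\Phi$ on $\mathbb R^4$ that equals $(q_1-q_0)(\eta_1-\eta_0)$ on $[0,2]\times[0.1,0.9]\times[0,2]^2$.

Given a radius $s$ and a set $I_1$ of $L$ separated units, the first-stage estimator is
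$$
\widehat z(x)=\frac{2^{v_s}}{L}\sum_{i\in I_1}Z_i\,\mathbf 1\{x_i^s=x^s\},
$$
truncated to $[0,2]^4$. All final estimators are truncated to $[-1,1]$, and are set to zero when undefined. Below, $t_0$ is a sufficiently large integer constant.

### 3.2 A Second-Order Estimator for the Bernoulli Design

Split $2L$ separated units into halves $I_1$ and $I_2$. Put $\xi_i=Z_i-\widehat z(x_i)$ and $H(x)=\nabla^2\Phi(\widehat z(x))$. With $\mathrm E_x$ denoting the uniform average over patterns, define
$$
\widehat\theta_B=\mathrm E_x\Phi(\widehat z(x))+\frac1L\sum_{i\in I_2}\nabla\Phi(\widehat z(x_i))'\xi_i
+\frac{2^{v_r}}{2L(L-1)}\sum_{i\ne j\in I_2}\mathbf 1\{x_i^r=x_j^r\}\,\xi_i'H(x_i)\xi_j .
$$
On lattices take $r=\lfloor\lambda_2\rfloor-t_0$ and $s=\lfloor0.7\lambda_2\rfloor$. On tree-like networks take $r=s$ to be the largest radius with $2^{v_r}\le\sqrt L$.

### 3.3 A Replicated Design and a Corrected AIPW Estimator

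*The design.* On a lattice, let
$$
s=\lfloor\lambda_1\rfloor-t_0,\qquad J=\lceil\gamma(s)^{-2}\rceil,\qquad G=\lceil n/J^2\rceil .
$$
Choose three slabs of the torus, each with at least $n/5$ units, at mutual distances greater than $2R$. Take $I_1$ in the first slab, and let $I_2$ be the whole second slab. In the third, choose $G$ groups of $2J$ units, all separated. This is possible because $JG=o(L)$.

For each group $g$, draw one uniform pattern $x_g$ and assign it around every member. All remaining units, including the members themselves, receive independent fair coins.

*The estimator.* Obtain $\widehat q_d$ and $\widehat\eta_m$ from $\widehat z$ through (2). The AIPW score (Tchetgen Tchetgen and Shpitser, 2012), with nuisance functions evaluated at $x_i$, is
$$
\psi_i=2(2D_i-1)M_i(\widehat\eta_1-\widehat\eta_0)+2D_i(\widehat q_1-\widehat q_0)\frac{M_i-\widehat q_1}{\widehat q_1(1-\widehat q_1)}(Y_i-\widehat\eta_{M_i}).
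$$
At a pattern $x$ with true nuisance values $(q,\eta)$, its mean falls short of $(q_1-q_0)(\eta_1-\eta_0)$ by
$$
\Lambda_x(q,\eta)=\Big\{q_1-q_0-(\widehat q_1-\widehat q_0)\frac{q_1}{\widehat q_1}\Big\}(\eta_1-\widehat\eta_1)
-\Big\{q_1-q_0-(\widehat q_1-\widehat q_0)\frac{1-q_1}{1-\widehat q_1}\Big\}(\eta_0-\widehat\eta_0).
$$
The replicates serve to measure this bias. Let $\bar q_{g,d}$ be the average of $2\cdot\mathbf 1\{D_i=d\}M_i$ over the first $J$ members of group $g$. Let $\bar\eta_{g,m}$ be the average outcome of those among the other $J$ members who have $D_i=1$ and $M_i=m$, or zero if there are none. Define
$$
\widehat\theta_{\rm rep}=\frac1{|I_2|}\sum_{i\in I_2}\psi_i+\frac1G\sum_{g=1}^G\Lambda_{x_g}(\bar q_g,\bar\eta_g).
$$
As in multilevel Monte Carlo (Giles, 2008), the expensive observations are spent only on a small correction.

## 4 Asymptotic Theory

*A general lower bound.* The *type* $\tau_i(\mathbf d)$ of unit $i$ at radius $r$ is the isomorphism class of the rooted subgraph on $\mathcal N(i,r)$, with each unit $j\ne i$ labeled by $d_j$. Let $N_r(\pi)$ be the expected number of units that share their type with another unit.

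**Theorem 2.** There is an absolute constant $c>0$ such that, for every network, every design $\pi$ and every $r\ge1$,
$$
\mathcal R_n(\pi)\ge c\,\gamma(r)\min\big\{\gamma(r),\,N_r(\pi)^{-1/2}\big\}.
$$

For confounding that acts at radius $r$, the effective sample size is thus at most $N_r(\pi)$, however large $n$ is.

*The Bernoulli design.* Define
$$
\rho_n=\begin{cases}\exp\{-\kappa(2\,k!\log_2n)^{1/k}\}&\text{on lattices},\\[2pt] (\log n)^{-2\kappa/\log b}&\text{on tree-like networks.}\end{cases}
$$

**Theorem 3.** On lattices and tree-like networks,
$$c\rho_n\le\mathcal R_n(\pi_0)\le C\rho_n .$$
Moreover, under $\pi_0$ the total variation distance tends to zero between

(a) a model in $\mathcal P_n$ with no interference and $ONIE=OTE\ge c\rho_n$, and

(b) a mixture of models in $\mathcal P_n$ with the same $OTE$, in which no mediator affects any outcome.

For every fixed $\kappa$, the rate $\rho_n$ is slower than every power of $n$. The lower bound covers all estimators, including those based on graph neural networks. By the second statement, a confidence interval that is valid uniformly over $\mathcal P_n$ has length of order at least $\rho_n$ even when there is in fact no interference.

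By comparison, on lattices $OTE$ is estimable at rate $n^{-1/2}$ over $\mathcal P_n$. So is $ONIE$ over the subclass where $M_i$ depends only on $(d_i,\omega_i)$. On tree-like networks $OTE$ is estimable at a polynomial rate. Appendix A.4 proves these facts, which also show that $ONDE$ has minimax rate $\rho_n$.

*Replicated designs.* Call a design *$K$-modified* if, outside a fixed set of at most $K$ units, the treatments are independent fair coins and are independent of the treatments inside the set. On lattices, put
$$
K_n=n\exp\{-\kappa(k!\log_2n)^{1/k}\}.
$$

**Theorem 4.** (i) On lattices, the design of Section 3.3 is $K$-modified with $K\le CK_n(\log n)^k=o(n)$, and
$$\sup_{\mathcal P_n}\mathrm E|\widehat\theta_{\rm rep}-\theta|\le Cn^{-1/2}.$$
(ii) On lattices, every sequence of $K$-modified designs with $K=o(K_n/\log n)$ has $\sqrt n\,\mathcal R_n(\pi)\to\infty$.

(iii) On tree-like networks, some $o(n)$-modified design has $\mathcal R_n(\pi)\le Cn^{-c}$.

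Part (i) needs no $n^{-1/4}$ condition on the first stage, whose guaranteed accuracy is only $n^{-o(1)}$. Part (ii) shows that the design alters the fewest possible assignments, up to a factor $(\log n)^{k+1}$.

*Shared errors.* We now restore the exclusion of others' treatments and drop the exclusion of others' errors:
$$
M_i(\mathbf d)=g_n(i,d_i,\mathbf X,\mathbf A,\boldsymbol\omega).
$$
Let the network be bipartite, and let the covariate $X_i\in\{0,1\}$ record the side of unit $i$. It may enter $f_n$ and the marks of local rules. Let $\mathcal P_n'$ consist of these models that satisfy Assumption 1 and
$$1/8\le\mathrm P(M_i(\mathbf d)=1\mid\mathbf M_{-i}(\mathbf d))\le7/8\quad\text{for all } i,\mathbf d.$$

**Theorem 5.** On bipartite lattices and bipartite tree-like networks, $\theta$ is identified over $\mathcal P_n'$ under $\pi_0$. Nevertheless, for every design,
$$\inf_{\widehat\theta}\sup_{\mathcal P_n'}\mathrm E|\widehat\theta-\theta|\ge c\rho_n^{C}=n^{-o(1)}.$$

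Here the confounder is the pattern of other units' mediators, which the experimenter cannot copy.

## 5 Conclusion

Each half of the restriction that Wu and Xiao (2026) place on the mediator equation can be dropped without losing identification. On the networks studied here, neither can be replaced by geometric decay without losing every polynomial rate under Bernoulli randomization. When the spillover comes from treatments, replication recovers a polynomial rate, and on lattices the parametric one.

Our upper bounds cover homogeneous networks without covariates and a constant exposure mapping. We have not determined the best rate in Theorem 4(iii) or in Theorem 5. The hard models use interactions among many neighbors, so restrictions such as additivity may permit faster rates. Monotonicity alone does not restore a polynomial rate, as the remark in Appendix A.5 shows.

## Appendix A Proofs

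### A.1 Proof of Theorem 1

The variable $\widetilde Y_i(\mathbf d,m)$ is a function of $(\boldsymbol\varepsilon,\boldsymbol\omega_{-i})$, while $M_i(\mathbf d')$ is a function of $\omega_i$. They are independent of each other and of $\mathbf D$. Hence, at $\mathbf D_{-i}=\mathbf d_{-i}$,
$$q_{i,d}=\mathrm P(M_i(d,\mathbf d_{-i})=1),\qquad \eta_{i,m}=\mathrm E\widetilde Y_i((1,\mathbf d_{-i}),m),$$
and
$$
\mathrm E\widetilde Y_i\big((1,\mathbf d_{-i}),M_i(d,\mathbf d_{-i})\big)=\eta_{i,0}+q_{i,d}(\eta_{i,1}-\eta_{i,0}).
$$
Subtract the case $d=0$ from the case $d=1$ and average. ∎

### A.2 Proof of Theorem 2

**Step 1: The models.** Let $\delta_0=\gamma(r)/8$, $p_0=1/4$ and $p_1=3/4$. For a function $h$ from types to $\{-1,1\}$, write $h_i=h(\tau_i(\mathbf d))$. This does not depend on $d_i$. For $0\le\delta\le\delta_0$, set
$$
\begin{aligned}
M_i(\mathbf d)&=\mathbf 1\{\omega_i\le p_{d_i}+\delta h_i\},\\
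Y_i(\mathbf d,\mathbf m)&=\mathbf 1\Big\{\varepsilon_i\le\tfrac12+\tfrac{16}3\big[(\delta_0^2-\delta^2)(m_i-\tfrac12)+\delta^2(p_{d_i}-\tfrac12)\big]+\delta h_i\Big\}.
\end{aligned}\tag{3}
$$
The two thresholds lie in $[1/8,7/8]$ and $[1/3,2/3]$, respectively. The outcome involves no mediator but its own, so $\widetilde Y_i$ is given by the same formula.

Both rules are exactly $t$-local for $t\ge r$. For $t<r$, deleting the term $\delta h_i$ gives a $0$-local rule with error $\delta\le\gamma(t)$. The model therefore belongs to $\mathcal P_n$. For every $h$,
$$
ONIE=\tfrac83(\delta_0^2-\delta^2),\qquad OTE=\tfrac83\delta_0^2. \tag{4}
$$

**Step 2: The mixtures.** Let $Q_\delta$ be the law of the data when the values of $h$ are independent fair signs. Given $\mathbf D$, we have $\mathrm{Var}(M_i)=3/16$ and $\mathrm{Cov}(M_i,h_i)=\delta$. Hence
$$
\mathrm EM_i=p_{D_i},\qquad \mathrm EY_i=\tfrac12+\tfrac{16}3\delta_0^2(p_{D_i}-\tfrac12),\qquad \mathrm{Cov}(M_i,Y_i)=(\delta_0^2-\delta^2)+\delta^2=\delta_0^2 .
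$$
These moments determine the law of the binary pair $(M_i,Y_i)$, which is thus free of $\delta$.

Given $\mathbf D$, a unit with an unshared type is independent of all other units, so it contributes nothing to the Kullback–Leibler divergence. For the remaining units, use convexity of the divergence to condition on $h$ as well. They are then independent. Their four cell probabilities are at least $1/24$ and are Lipschitz in $\delta$ with an absolute constant. Bounding each divergence by the chi-square distance and averaging over $\mathbf D$ gives
$$
\mathrm{KL}(Q_\delta\|Q_{\delta'})\le C_0N_r(\pi)(\delta-\delta')^2 \tag{5}
$$
for an absolute constant $C_0$.

**Step 3: Two points.** Let $\Delta=\min\{\delta_0,(2C_0N_r(\pi))^{-1/2}\}$. By Pinsker's inequality, $Q_{\delta_0}$ and $Q_{\delta_0-\Delta}$ are within $1/2$ in total variation. By (4), $\theta$ is zero on the first mixture, and on the second it is a constant that is at least $\frac83\delta_0\Delta$. Le Cam's two-point inequality gives $\mathcal R_n(\pi)\ge\frac23\delta_0\Delta$. ∎

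### A.3 Repeated Types

**Lemma 1.** Give each unit a binary label. Suppose that the labels on a set $U$ are independent fair bits, independent of the remaining labels. Compute types at radius $r\ge2$ from these labels, and let $i\ne j$.

(a) On a lattice with $r\le\log n$, let $u=|U\cap\mathcal N(i,r)\setminus\{i\}|$. Then
$$
\mathrm P(\tau_i=\tau_j)\le\begin{cases}C2^{-u}&\text{if }\ell(i,j)>2r,\\ C2^{-\{u-(2r+1)^{k-1}\}/2}&\text{otherwise.}\end{cases}
$$

(b) On a $(b+1)$-regular graph of girth greater than $4r$, suppose that $U$ contains all units at distance $r$ from $i$. Then $\mathrm P(\tau_i=\tau_j)\le C\exp(-cb^r)$.

*Proof.* (a) We first check that every rooted automorphism of the ball in $\mathbb Z^k$ is a signed permutation of coordinates. It preserves pairs of opposite unit vectors, since these are the only pairs of unit vectors with no common neighbor besides the origin. After composing with a signed permutation, we may assume that it fixes all unit vectors.

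Suppose that it fixes all points within distance $t\ge1$. A point at distance $t+1$ off the axes is the only common neighbor, at that distance, of two points at distance $t$. It is therefore fixed. The axis point $\pm(t+1)e_a$ is then the only remaining neighbor of $\pm te_a$, and is fixed too.

There are thus $2^kk!$ rooted isomorphisms $\phi:\mathcal N(i,r)\to\mathcal N(j,r)$. Equal types require, for some $\phi$, that $y$ and $\phi(y)$ have equal labels for all $y\in U\cap\mathcal N(i,r)\setminus\{i\}$. For disjoint balls and fixed $\phi$, this has probability $2^{-u}$.

For overlapping balls, identify $\mathcal N(i,3r)$ with a subset of $\mathbb Z^k$. The affine map $\phi$ moves $i$, so its fixed points lie in a hyperplane, and at most $(2r+1)^{k-1}$ of them lie in the ball. At least $u-(2r+1)^{k-1}$ of the equations therefore involve two distinct units.

Reveal the labels outside $U$ first, and then those in $U$ one at a time. Each of these equations is completed by a unit of $U$, and each unit occurs in at most two equations. So at least half as many units as equations must take a prescribed value, each with conditional probability at most $1/2$.

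(b) Choose a branch of $\mathcal N(i,r)$ that does not begin on a shortest path from $i$ to $j$; any branch will do if $\ell(i,j)>2r$. Its leaves lie outside $\mathcal N(j,r)$, because otherwise there would be a cycle of length at most $4r$. Condition on all other labels. Equal types force this branch, with its leaf labels, into one of at most $b+1$ isomorphism classes.

Let $\alpha_t$ be the largest probability of an isomorphism class of the complete $b$-ary tree of height $t$ with fair leaf labels. The class determines the binomial number of ones, so $\alpha_t\to0$. Also $\alpha_t\le b!\,\alpha_{t-1}^b$, which gives $b!\,\alpha_t\le(b!\,\alpha_{t-1})^b$. Iterating from a height at which $b!\,\alpha_t<1$ yields $\alpha_t\le C\exp(-cb^t)$. The required probability is at most $(b+1)\alpha_{r-1}$. ∎

For a $K$-modified design, at most $K(v_r+1)$ neighborhoods of radius $r$ meet the modified set. On lattices, Lemma 1(a) applied to the other neighborhoods gives
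$$
N_r(\pi)\le K(v_r+1)+Cn^22^{-v_r}+Cn\,v_{2r}\,2^{-\{v_r-(2r+1)^{k-1}\}/2}. \tag{6}
$$
We also have $v_r=(2r)^k/k!+O(r^{k-1})$. So for any constant $B$, a large enough $t_0$ ensures that, for $j=1,2$,
$$
v_{\lfloor\lambda_j\rfloor-t_0}\le j\log_2n-B\lambda_j^{k-1},\qquad
v_{\lceil\lambda_j\rceil+t_0}\ge j\log_2n+B\lambda_j^{k-1}. \tag{7}
$$
Since $k\ge2$, a large $B$ makes $2^{-B\lambda_j^{k-1}}$ smaller than any prescribed power of $\gamma(\lambda_j)/\log n$. Note that $\rho_n=\gamma(\lambda_2)^2$ and $K_n=n\gamma(\lambda_1)^2$.

### A.4 Localization

The *$t$-local version* of $(M_i,Y_i)$ is
$$\big(M_i^t(\mathbf D),\ \mathbf 1\{\zeta_i\le\widetilde Y_i^t(\mathbf D,M_i^t(\mathbf D))\}\big).$$
Given $\mathbf D$, it differs from the observed pair with probability at most $3\gamma(t)$. This counts one $\gamma(t)$ for the mediator and one for each value of $m$. Replacing the observations of $w$ units by their $R$-local versions therefore changes the risk of a bounded estimator by at most $Cw\gamma(R)$.

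Let $z(x)$ be the mean of the $R$-local version of $Z_i$ when $x_i=x$ and $D_i$ is a fair coin. It does not depend on $i$. Let $\Pi_t$ denote conditional expectation given $x^t$ under the uniform law. For $t\le R$, the mean of the $t$-local version of $Z_i$ depends only on $x^t$ and is within $C\gamma(t)$ of $z$. Moreover, $z(x_i)$ is within $C\gamma(R)$ of $(q_{i,0},\,q_{i,1},\,q_{i,1}\eta_{i,1},\,(1-q_{i,1})\eta_{i,0})$. With Theorem 1, this gives
$$
\|z-\Pi_tz\|_\infty\le C\gamma(t),\qquad |\theta-\mathrm E_x\Phi(z(x))|\le C\gamma(R),\qquad z_2\in[1/9,8/9]. \tag{8}
$$

**Lemma 2.** Suppose that distinct units carry independent variables. Let $W_i$ be uniformly bounded. Suppose that, for every $t$, $W_i$ is within $C\gamma(t)$ in $L^1$ of a uniformly bounded function of the variables in $\mathcal N(i,t)$. Then an average of $W_i$ over at least $n/5$ units has variance at most $C/n$ on lattices, and at most $Cn^{-c}$ on tree-like networks.

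*Proof.* If $\ell(i,j)>2t$, the two approximations are independent, so $|\mathrm{Cov}(W_i,W_j)|\le C\gamma(t)$. On lattices the variance is at most $Cn^{-1}\sum_tv_{2t+2}\gamma(t)\le C/n$. On tree-like networks it is at most $C\{v_{2R}/n+\gamma(R)\}$. ∎

Under $\pi_0$, the average of $2(2D_i-1)Y_i$ is unbiased for $OTE$, and Lemma 2 bounds its variance. If $M_i$ depends only on $(d_i,\omega_i)$, then $z_1$ and $z_2$ are constant up to $C\gamma(R)$. As $\Phi$ is linear in $(z_3,z_4)$ on the relevant set, $\theta=\Phi(\mathrm E_xz)+O(\gamma(R))$. On lattices, $\Phi(n^{-1}\sum_iZ_i)$ then has error $O(n^{-1/2})$. This proves the comparisons made after Theorem 3.

### A.5 Proof of Theorem 3

**Step 1: The lower bound.** On lattices take $r=\lceil\lambda_2\rceil+t_0$. Then (6) with $K=0$ and (7) give $N_r(\pi_0)\to0$. On tree-like networks take $r=\lceil\log_b\log n\rceil+t_0$. Lemma 1(b) gives $N_r(\pi_0)\le Cn^2\exp(-cb^{t_0}\log n)\to0$.

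In both cases $\gamma(r)^2\asymp\rho_n$, and Theorem 2 gives the lower bound. For statements (a) and (b), take $\delta=0$ and $\delta=\delta_0$ in (3), and apply (4), (5) and Pinsker's inequality.

**Step 2: The bias of $\widehat\theta_B$.** Now let $r$ and $s$ be as in Section 3.2, so that $s\le r\le R$. Pass to the $R$-local versions, at a cost of $CL\gamma(R)$. The pairs $(x_i,Z_i)$ of the separated units are then independent and identically distributed.

Before truncation, $\widehat z(x)$ has mean $\Pi_sz(x)$, and each coordinate has variance at most $4\cdot2^{v_s}/L$. The error $e=z-\widehat z$ is bounded, so (8) gives
$$
\mathrm E\,\mathrm E_x|e|^3\le C\{\gamma(s)^3+2^{v_s}/L\}.
$$
Given the data from $I_1$, the mean of $\widehat\theta_B$ before truncation is
$$
\mathrm E_x\Big[\Phi(\widehat z)+\nabla\Phi(\widehat z)'e+\tfrac12(\Pi_re)'H\,\Pi_re\Big].
$$
Both $\widehat z$ and $H$ are functions of $x^r$. Hence
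$$
\mathrm E_x\big[e'He-(\Pi_re)'H\,\Pi_re\big]=\mathrm E_x\big[(z-\Pi_rz)'H(z-\Pi_rz)\big]=O(\gamma(r)^2).
$$
By Taylor's theorem, the conditional mean is within $C\{\gamma(r)^2+\mathrm E_x|e|^3\}$ of $\mathrm E_x\Phi(z)$.

**Step 3: The variance.** The linear term has conditional variance at most $C/L$. The last term is a U-statistic whose symmetric kernel has second moment at most $C2^{v_r}$. The mean of the kernel given observation $i$ is $\frac12\xi_i'H(x_i)\Pi_re(x_i)$, which is bounded. Hoeffding's variance formula bounds its variance by $C(1/L+2^{v_r}/L^2)$. Altogether,
$$
\mathrm E|\widehat\theta_B-\theta|\le C\Big\{\gamma(r)^2+\gamma(s)^3+\frac{2^{v_s}}L+\frac{2^{v_r/2}}L+L^{-1/2}+L\gamma(R)\Big\}.
$$

On lattices, $L\asymp n/(\log n)^k$ and $\gamma(r)^2\asymp\rho_n$. The second term is $O(\rho_n^{1.05})$. Since $v_s\le(0.98+o(1))\log_2n$, the third term is polynomially small, as are the last two. The fourth is $O(\rho_n)$ by (7).

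On tree-like networks, $r=s=\log_b\log n+O(1)$. The first two terms are $O(\rho_n)$ and the rest are polynomially small. ∎

**Remark (monotone mechanisms).** Take $r$ as in Step 1 and $\delta_0=\gamma(r)/(100v_r)$, and put
$$\bar p_i=p_{d_i}+3\delta_0\sum_{j\in\mathcal N(i,r)\setminus\{i\}}(d_j-\tfrac12).$$
Replace the thresholds in (3) by
$$
\bar p_i+\delta h_i\qquad\text{and}\qquad \bar p_i+(\delta_0^2-\delta^2)\frac{m_i-\bar p_i}{\bar p_i(1-\bar p_i)}+\delta h_i .
$$
Treating another unit of the neighborhood raises $\bar p_i$ by $3\delta_0$. It lowers $\delta h_i$ by at most $2\delta_0$ and the middle term by less than $\delta_0$. Both thresholds are also nondecreasing in $d_i$ and $m_i$, so the model is monotone in every argument.

Deleting $\delta h_i$ and the sum in $\bar p_i$ changes each threshold by at most $\gamma(r)$, so the model is in $\mathcal P_n$. The three moments in Appendix A.2 become $\bar p_i,\bar p_i,\delta_0^2$, so (5) still holds. Finally, $\theta\ge2\delta_0^2$ at $\delta=0$, and $\theta=0$ at $\delta=\delta_0$. The minimax risk under $\pi_0$ over monotone models is therefore at least $c\rho_n/(\log n)^2$.

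### A.6 Proof of Theorem 4

*Part (i).* The design modifies $2JGv_R\le Cn\gamma(s)^2(\log n)^k\le CK_n(\log n)^k$ units. Pass to the $R$-local versions, at a cost of $Cn\gamma(R)\le C/n$. The data from the three slabs are then independent.

**Step 1: The first stage.** By Bernstein's inequality, a given coordinate of $\widehat z(x)-\Pi_sz(x)$ exceeds $\gamma(s)$ in absolute value with probability at most $2\exp\{-c\gamma(s)^2L2^{-v_s}\}$. By (7), $\gamma(s)^2L2^{-v_s}\ge(\log n)^2$. There are at most $n$ values of $x^s$. A union bound and (8) show that, with probability at least $1-1/n$,
$$
\|\widehat z-z\|_\infty\le C\gamma(s)\le CJ^{-1/2}. \tag{9}
$$
Condition on a first stage satisfying (9). Then $\widehat q_1\in[0.1,0.9]$, and $(\widehat q,\widehat\eta)$ is uniformly within $CJ^{-1/2}$ of the functions $(q,\eta)$ obtained from $z$ through (2).

**Step 2: The AIPW term.** Given $x_i=x$, the mean of $\psi_i$ is
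$$
(q_1-q_0)(\widehat\eta_1-\widehat\eta_0)+(\widehat q_1-\widehat q_0)\Big\{\frac{q_1}{\widehat q_1}(\eta_1-\widehat\eta_1)-\frac{1-q_1}{1-\widehat q_1}(\eta_0-\widehat\eta_0)\Big\}=\Phi(z(x))-\Lambda_x(q,\eta).
$$
For $t<R$, approximate $\psi_i$ by using the $t$-local version of $(M_i,Y_i)$ and replacing $\widehat z$ by $\Pi_t\widehat z$. If $t\ge s$, then $\Pi_t\widehat z=\widehat z$. If $t<s$, then $\|\widehat z-\Pi_t\widehat z\|_\infty\le C\gamma(t)$ by (8) and (9).

The score is bounded and Lipschitz in $\widehat z$ on the relevant set, so the $L^1$ error is at most $C\gamma(t)$. For $t\ge R$ no approximation is needed. The treatments within distance $R$ of $I_2$ are independent, and Lemma 2 bounds the variance of the average by $C/n$.

**Step 3: The correction.** Given $x_g$, the members of group $g$ are independent and identically distributed, so $\bar q_g$ and $\bar\eta_g$ are independent. The vector $\bar q_g$ is unbiased for $q(x_g)$, with variance at most $C/J$.

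The number $n_m$ of observations entering $\bar\eta_{g,m}$ is binomial, with $J$ trials and success probability at least $1/18$. Given any value $n_m>0$, the average is unbiased. Its overall bias is thus at most $e^{-J/18}\le1/n$, because $J\gg\log n$. Its mean squared error is at most $\mathrm E[2/(n_m+1)]\le36/J$.

Each brace in $\Lambda_x$ is affine in $q$ and vanishes at $\widehat q$. So $\Lambda_x$ is bilinear in $q-\widehat q$ and $\eta-\widehat\eta$, with bounded coefficients. Independence and (9) give
$$
\mathrm E[\Lambda_{x_g}(\bar q_g,\bar\eta_g)\mid x_g]=\Lambda_{x_g}(q,\eta)+O(1/n),\qquad
\mathrm E[\Lambda_{x_g}(\bar q_g,\bar\eta_g)^2]\le C/J^2 .
$$
The groups are independent, so the correction has variance at most $C/(GJ^2)\le C/n$. Adding the two terms, $\widehat\theta_{\rm rep}$ has mean $\mathrm E_x\Phi(z)+O(1/n)$ and variance at most $C/n$ before truncation. Now (8) proves (i).

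*Part (ii).* Take $r=\lceil\lambda_1\rceil+t_0$, so that $v_r\asymp\log n$ and $\gamma(r)^2\asymp K_n/n$. The first term of (6) is $o(K_n)$ by hypothesis, and the second is $o(K_n)$ by (7). The third is $n^{1/2+o(1)}$. Hence $N_r(\pi)=o(K_n)$, and Theorem 2 gives
$$
\sqrt n\,\mathcal R_n(\pi)\ge c\min\big\{K_n/\sqrt n,\ (K_n/N_r(\pi))^{1/2}\big\}\to\infty .
$$

*Part (iii).* Let $J=\lfloor\sqrt L\rfloor$. Form $J$ groups of $J$ units, all separated, and copy one independent uniform pattern within each group as in Section 3.3. This modifies at most $Lv_R=o(n)$ units. Estimate $\theta$ by the average over groups of $\Phi(\bar Z_g)$, where $\bar Z_g$ is the group mean of $Z_i$. Since $\Phi$ is bounded and Lipschitz, localization and (8) bound the risk by $C\{J^{-1/2}+L\gamma(R)\}\le Cn^{-c}$. ∎

### A.7 Proof of Theorem 5

**Step 1: Identification.** Overlap gives every $\mathbf m$ positive probability under every $\mathbf d$. Since $\boldsymbol\varepsilon$ is independent of $(\mathbf D,\boldsymbol\omega)$, we have $\mathrm EY_i(\mathbf d,\mathbf m)=\mathrm E(Y_i\mid\mathbf D=\mathbf d,\mathbf M=\mathbf m)$. The other mediators do not depend on $d_i$. The mediator vector in $Y_i^N(1,d^*)$ thus has the law of $\mathbf M$ given $\mathbf D=(d^*,\mathbf D_{-i}^\circ)$, and it is independent of $\boldsymbol\varepsilon$. These two facts identify $\theta$.

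**Step 2: The models.** Call the units with $X_j=0$ *sources* and the others *receivers*. Each class has $n/2$ units. For sources, set $M_j=\mathbf 1\{\omega_j\le1/2\}$ and $Y_j=0$. For receivers, use (3) with
$$\delta_0=\min\{\gamma(r)/8,\ 1/(16v_r)\},$$
but compute types from new labels. Every receiver has label $0$. A source $j$ has label $\mathbf 1\{\omega_j\le1/2\}$ in the mediator equation, and label $m_j$ in the outcome equation. The two labels agree in the observed data and in $\widetilde Y_i$. Assumption 1 holds as in Appendix A.2.

Given the other mediators, a receiver has success probability $p_{d_i}\pm\delta$. The conditional odds for a source are a product of at most $v_r$ likelihood ratios of receivers. Each ratio lies between $(1+16\delta)^{-1}$ and $1+16\delta$, so the odds lie in $[1/e,e]$. The model therefore belongs to $\mathcal P_n'$, and $\theta=\frac43(\delta_0^2-\delta^2)$.

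**Step 3: Indistinguishability.** Under every design, the source labels are independent fair bits. Let $r$ be the least odd integer exceeding $2\lambda_2$ on lattices, or exceeding $\log_b\log n+t_0$ on tree-like networks. The units at odd distance from a receiver are sources. On lattices, the $r$-neighborhood of a receiver thus contains at least $v_r/2\ge(4-o(1))\log_2n$ sources. On tree-like networks, all its leaves are sources.

By Lemma 1 and a union bound, all receivers have distinct types with probability tending to one. Condition on $\mathbf D$ and on source labels for which this holds. By Step 2 of Appendix A.2, the law of the remaining data, averaged over $h$, does not depend on $\delta$. The mixtures at $\delta=0$ and $\delta=\delta_0$ are thus within $o(1)$ in total variation, uniformly over designs. The risk is at least $c\delta_0^2\ge c\rho_n^C$. ∎
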